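# Facets of the Economic Lot-Sizing problem with exact Start-ups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Hoesel, Wagelmans and Wolsey described the convex hull of the uncapacitated lot-sizing problem with start-up costs by means of the $(l,R,S)$-inequalities. Their model permits a start-up variable to equal one when no start-up takes place. We study the polytope in which this is forbidden, assuming positive demands. The unit production costs for which the $(l,R,S)$-inequalities still suffice are characterized. The same is done for a larger class of inequalities, which is separable in cubic time and implies every valid inequality with at most two distinct production coefficients. No such restriction holds for the facets in general. Even with unit demands, their production coefficients can be exponential in the length of the horizon, and every positive rational vector occurs among them for a suitable horizon. Finally, for five or more periods, the plant location reformulation cannot be made tight by constraints that involve one demand at a time.

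**Key words:** Economic Lot-Sizing, Start-ups, Facets, Plant Location Formulation, Separation.

**AMS Subject classification:** 90B, 90C57.

## 1 Introduction

Single-item lot-sizing problems occur as substructures of many production planning models, and their convex hulls supply cutting planes for these models. For the uncapacitated problem, Barany et al. [1] found the convex hull, and Krarup and Bilde [7] gave a tight plant location reformulation. Wolsey [14] began the polyhedral study of the extension with start-up costs (ELSS). Van Hoesel, Wagelmans and Wolsey [6] completed it. They proved that the $(l,R,S)$-inequalities describe the convex hull, that these can be separated by shortest path calculations, and that a plant location reformulation is tight. In all their inequalities the production variables have coefficients zero or one.

In [6] the set-up variables $y_t$ and the start-up variables $z_t$ are linked only by $z_t\ge y_t-y_{t-1}$. One may therefore pay for a start-up while the machine is already running. To make $z_t$ the indicator of a start-up one adds $z_t\le y_t$ and $z_t\le 1-y_{t-1}$. These constraints are common in later work on lot-sizing (see Pochet and Wolsey [11]), and they are the simplest case of the minimum up and down time constraints of Rajan and Takriti [12]. We call such start-ups *exact*.

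Exactness does not change the optimal value when all start-up costs are nonnegative. However, negative coefficients arise naturally. A surcharge for running in two consecutive periods is a positive multiple of $y_t-z_t$, and the Lagrange multipliers of changeover equations may have either sign. We therefore ask how much of the characterization in [6] survives when start-ups are exact. For positive demands and a horizon of $T$ periods, the answer is as follows.

* The $(l,R,S)$-inequalities suffice, for all set-up and start-up costs, if and only if the unit costs avoid a certain pattern on three periods. A larger class, the transition inequalities, suffices if and only if a more special pattern is avoided (Theorem 3).
* For unit demands and odd $T\ge5$, there is an explicit facet whose production coefficients include $0$, $1$ and $2\cdot3^{(T-5)/2}$ (Theorem 5).
* Every vector of $n$ positive rationals occurs as the production coefficients of $n$ consecutive periods in a facet. This holds with $T\le 6n+2$ for suitable demands, and with a longer horizon for unit demands (Theorem 6 and Corollary 7). This is our main result.
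* Splitting the demand into classes and convexifying each class separately is tight if and only if all classes are proportional from period 4 onwards (Theorem 8).

The first result includes the Wagner–Whitin costs treated by Pochet and Wolsey [10]. Facets with general integer coefficients are known for lot-sizing with backlogging (Küçükyavuz and Pochet [8]). Universality theorems of other kinds are known for polytopes of $NP$-hard problems (Billera and Sarangarajan [2], De Loera and Onn [4]), whereas the problem studied here is a shortest path problem. We know of no earlier study of the facets that exactness creates.

Section 2 gives the model and the transition inequalities. Section 3 determines when the two classes of inequalities suffice, and treats separation. The facets with arbitrary coefficients are constructed in section 4. Section 5 deals with the plant location model, and section 6 contains some remarks.

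## 2 Formulation of ELSS with exact start-ups: the transition inequalities

The demands $d_1,\dots,d_T$ are positive. We write $d_{s,t}=d_s+\dots+d_t$, $N_l=\{1,\dots,l\}$ and $x(S)=\sum_{t\in S}x_t$. The variables $x_t$, $y_t$ and $z_t$ denote production, set-up and start-up in period $t$, and $y_0=0$. As in [6], the inventory variables are eliminated, so holding costs are part of the unit costs. An objective function is written $\alpha x+\beta y+\gamma z$. The constraints of ELSS are

$$x(N_T)=d_{1,T},\qquad x(N_t)\ge d_{1,t}\quad(1\le t<T),\tag{1}$$
$$0\le x_t\le d_{t,T}\,y_t\quad(1\le t\le T),\tag{2}$$
$$y_t\le y_{t-1}+z_t\quad(1\le t\le T),\tag{3}$$
$$y_t,z_t\in\{0,1\}\quad(1\le t\le T).\tag{4}$$

Start-ups are made exact, that is, $z_t=y_t(1-y_{t-1})$, by

$$z_t\le y_t,\qquad z_t\le 1-y_{t-1}\quad(1\le t\le T).\tag{5}$$

Let $P$ be the convex hull of the solutions of (1)–(4), and $Q$ that of the solutions of (1)–(5). Let $L$ be the set of points of $P$ that satisfy (5). Then $Q\subseteq L\subseteq P$, and $y_1=z_1=1$ on $P$.

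We use one result from [6]. The polytope $P$ is described by the equation in (1), the constraints (3), the bounds $x\ge0$ and $0\le y,z\le1$, and the $(l,R,S)$-inequalities

$$x(N_l\setminus S)+\sum_{t\in R}d_{t,l}\,y_t+\sum_{t\in S\setminus R}d_{t,l}\,(z_{p(t)+1}+\dots+z_t)\ge d_{1,l}.$$

Here $R\subseteq S\subseteq N_l$, the first element of $S$ lies in $R$, and $p(t)$ is the predecessor of $t$ in $S$.

A *schedule* is a set of set-up periods that contains period 1. It determines $y$ and the exact $z$. A *plan* for a schedule assigns each demand $d_\tau$ to set-up periods in $N_\tau$, and the feasible vectors $x$ are precisely those that come from plans. A *cheapest plan* assigns each demand to periods that minimize $\alpha_t$ among those available.

For $t\ge2$ define

$$\varphi_t(0,1)=z_t,\qquad \varphi_t(0,0)=1-y_{t-1}-z_t,$$
$$\varphi_t(1,1)=y_t-z_t,\qquad \varphi_t(1,0)=y_{t-1}-y_t+z_t.$$

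Let $Y$ be the set of all $(y,z)$ with $y_1=z_1=1$ and $\varphi\ge0$. Every point of $L$ has $(y,z)\in Y$.

Consider the layered network with nodes $(t,0)$ and $(t,1)$, in which the arc from $(t-1,\sigma)$ to $(t,\sigma')$ carries $\varphi_t(\sigma,\sigma')$. For $(y,z)\in Y$ this is a unit flow from $(1,1)$, of which $y_t$ passes through $(t,1)$. Its paths are schedules. A decomposition of this flow into paths, viewed as a probability distribution on schedules, is called a *realization* of $(y,z)$. Thus $(x,y,z)\in Q$ if and only if $x$ is the expected production vector for some realization of $(y,z)$ and some choice of plans.

For $i<j$ let

$$\zeta_{ij}=\min\Big\{\,y_j,\ \ 1-y_i,\ \ \min_w\sum_{t=i+1}^{j}\varphi_t(w_{t-1},1-w_t)\Big\},\tag{6}$$

where $w=(w_i,\dots,w_j)$ ranges over the 0-1 vectors with $w_i=w_j=0$.

**Lemma 1** *For $(y,z)\in Y$, the maximum flow from $(i,0)$ to $(j,1)$ under the capacities $\varphi$ has value $\zeta_{ij}$.*

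**Proof** Let $U$ be the source side of a cut in the layers $i,\dots,j$. Removing $(i,1)$ from $U$ and adding $(j,0)$ to it does not increase the capacity. If $U$ now has exactly one node $(t,w_t)$ in each layer, its capacity is the sum in (6).

If $U$ contains a whole layer, its capacity is at least $y_j$, since $\varphi$ sends this amount from that layer to $(j,1)$. Likewise, if $U$ misses a whole layer, its capacity is at least $1-y_i$. Finally, $y_j$ and $1-y_i$ are themselves capacities of cuts. $\square$

For $S=\{s_1<\dots<s_p\}\subseteq N_l$, the *transition inequality* is

$$x(N_l\setminus S)+d_{s_1,l}\,y_{s_1}+\sum_{q=2}^{p}d_{s_q,l}\,\zeta_{s_{q-1}s_q}\ge d_{1,l}.\tag{7}$$

For $S=\emptyset$ only the first term is present. The inequality stands for all the linear inequalities obtained by replacing each $\zeta$ by one of the expressions in (6). The choices $y_j$ and $w=0$ give the $(l,R,S)$-inequalities. Let $L^*$ be the set of points of $L$ that satisfy all transition inequalities.

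EXAMPLE: Let $T=4$, with unit demands. Take $l=4$, $S=\{2,4\}$ and $w=(0,1,0)$. Then (7) gives

$$x_1+x_3+3y_2+(1-y_2-z_3)+(y_4-z_4)\ge4 .$$

Consider the following two solutions of ELSS and their average.

| | $x$ | $y$ | $z$ |
|---|---|---|---|
| first | $(1,3,0,0)$ | $(1,1,0,0)$ | $(1,0,0,0)$ |
| second | $(3,0,0,1)$ | $(1,0,1,1)$ | $(1,0,1,1)$ |
| average | $(2,\frac32,0,\frac12)$ | $(1,\frac12,\frac12,\frac12)$ | $(1,0,\frac12,\frac12)$ |

The average satisfies (5), so it lies in $L$. It gives the left-hand side the value $7/2$.

It is convenient to put $\Lambda(S)=y_{s_1}+\sum_{q\ge2}\zeta_{s_{q-1}s_q}$ and $\Lambda(\emptyset)=0$. Then (7) reads

$$x(N_l\setminus S)+\sum_{\tau\le l}d_\tau\Lambda(S\cap N_\tau)\ge d_{1,l}.$$

**Lemma 2** *Let $(y,z)\in Y$. Suppose that each demand $d_\tau$ is assigned to set-up periods in $N_\tau$ according to its own realization of $(y,z)$, and let $x$ be the expected production vector. Then $(x,y,z)\in L^*$. In particular, $Q\subseteq L^*$.*

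**Proof** If a schedule first meets $S$ in $s_q$ with $q\ge2$, then it passes through $(s_{q-1},0)$ and $(s_q,1)$. By Lemma 1, every realization therefore satisfies

$$\Pr(\text{the schedule meets }S)\le\min\{1,\Lambda(S)\}.\tag{8}$$

Hence the expected amount of $d_\tau$ produced in $N_\tau\setminus S$ is at least $d_\tau(1-\Lambda(S\cap N_\tau))$. Summing over $\tau\le l$ gives (7), and with it the $(l,R,S)$-inequalities. The other constraints of $L$ are immediate. $\square$

## 3 Tight unit costs and separation for the transition inequalities

A relaxation of $Q$ is *tight for* $\alpha$ if, for all $\beta$ and $\gamma$, it gives the same minimum of $\alpha x+\beta y+\gamma z$ as $Q$. A *peak* of $\alpha$ is a triple of periods $1<i<j<k$ with

$$\max\{\alpha_i,\alpha_k\}<\min\{\alpha_1,\alpha_j\}.$$

The peak is *proper* if, in addition, $\alpha_j<\alpha_1$ and $j\ge i+2$.

**Theorem 3**

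*(a) $L$ is tight for $\alpha$ if and only if $\alpha$ has no peak.*

*(b) $L^*$ is tight for $\alpha$ if and only if $\alpha$ has no proper peak.*

**Proof** Either relaxation is tight for $\alpha$ if and only if, for each of its points $(x,y,z)$, there is a point $(x',y,z)\in Q$ with $\alpha x'\le\alpha x$. This condition is clearly sufficient. If it fails, separate $(\alpha x,y,z)$ from the polyhedron

$$\{(v,y',z') : v\ge\alpha x'\text{ for some }(x',y',z')\in Q\}.$$

The coefficient of $v$ in the separating inequality is positive, because $(y,z)$ has a realization. After scaling, the inequality supplies $\beta$ and $\gamma$ for which the minima differ.

**Case 1: $\alpha$ has a peak.** We show that $L$ is not tight. Choose a peak with $k-i$ minimal, and let $B=\{i+1,\dots,k-1\}$. By minimality,

$$\mu:=\min\{\alpha_t: t\in B\cup\{1\}\}>\max\{\alpha_i,\alpha_k\}.$$

Let $(y,z)$ be the average of the schedules $\{1,i,k\}$ and $\{1\}\cup B$. Their paths are disjoint in the layers $i,\dots,k$ and coincide elsewhere, so this is the only realization of $(y,z)$.

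The same $(y,z)$ is the average of two solutions of ELSS with set-ups in $\{1,i\}$ and in $\{1,k\}\cup B$, where the second has a superfluous start-up in $k$. With cheapest plans, this average is a point of $L$. It serves the demands before $k$ at the same cost as the realization does. It serves each later unit at cost $\frac12(\alpha_i+\alpha_k)$, whereas the realization pays $\frac12(\min\{\alpha_i,\alpha_k\}+\mu)$, which is more.

**Case 2: $\alpha$ has a proper peak.** We show that $L^*$ is not tight. We may take $k$ to be the first period after $j$ with $\alpha_k<\alpha_j$. Let $B=\{j,\dots,k-1\}$, and let $(y,z)$ be the average of the schedules $\{1,i\}\cup B$ and $\{1,k\}$.

Both paths pass through $(i+1,0)$. The realizations are therefore indexed by $h\in[0,\frac12]$. They give probability $h$ to each of $\{1,i,k\}$ and $\{1\}\cup B$, and probability $\frac12-h$ to each of the two original schedules.

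Under cheapest plans, the expected unit cost of $d_\tau$ is affine in $h$, with slope

$$\begin{cases}0&\text{if }\tau<j,\\ \alpha_j-\alpha_1<0&\text{if }j\le\tau<k,\\ \alpha_j-\max\{\alpha_i,\alpha_k\}>0&\text{if }\tau\ge k.\end{cases}\tag{9}$$

Use $h=\frac12$ for the demands before $k$, and $h=0$ for the others. This is strictly cheaper than any common value of $h$, and by Lemma 2 it gives a point of $L^*$.

**Case 3: $\alpha$ has no proper peak.** We show that $L^*$ is tight. Let $(x,y,z)\in L^*$. As is usual for location problems [3], we work with the level sets $S_\theta=\{t:\alpha_t\le\theta\}$, where $\theta<\alpha_1$. We claim that a single realization satisfies

$$\Pr(\text{the schedule meets }S_\theta\cap N_\tau)=\min\{1,\Lambda(S_\theta\cap N_\tau)\}\quad\text{for all }\theta<\alpha_1\text{ and all }\tau.\tag{10}$$

Assume this for the moment, and let $x'$ be the expected production under cheapest plans. Then

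$$x'(S_\theta)=\sum_\tau d_\tau\min\{1,\Lambda(S_\theta\cap N_\tau)\}.$$

Let $l\ge1$ be the last period with $\Lambda(S_\theta\cap N_l)<1$. Inequality (7) for $l$ and $S_\theta\cap N_l$ gives

$$x(S_\theta)\le d_{1,T}-x(N_l\setminus S_\theta)\le x'(S_\theta).$$

Since $x'$ uses no period with $\alpha_t>\alpha_1$, it follows that

$$\alpha x\ \ge\ \alpha_1d_{1,T}-\int_{-\infty}^{\alpha_1}x(S_\theta)\,d\theta\ \ge\ \alpha_1d_{1,T}-\int_{-\infty}^{\alpha_1}x'(S_\theta)\,d\theta\ =\ \alpha x'.$$

It remains to establish (10). Call period $t$ *cheap* if $\alpha_t<\alpha_1$. We build the realization from left to right. Up to the first cheap period, and after the last one, any decomposition of $\varphi$ will do.

Suppose that partial schedules have been built up to a cheap period $j$, that (10) holds for $\tau\le j$, and that $k$ is the next cheap period. The *price* of a partial schedule is the smallest unit cost among its set-up periods. If $g\le\varphi$ is a flow from layer $j$ to $(k,1)$, then both $g$ and $\varphi-g$ decompose into paths from layer $j$ to layer $k$. The paths leaving a node may be attached in any way to the partial schedules ending there, splitting probabilities where necessary.

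Only $\tau=k$ and $\theta\ge\alpha_k$ need attention, and by (8) it suffices to prove "$\ge$" in (10). Put $S=S_\theta\cap N_j$. There are three types of threshold $\theta$.

(i) $S=\emptyset$. Then (10) holds automatically.

(ii) $j\in S$. The partial schedules that miss $S$ are those with price above $\theta$. They end in $(j,0)$ and have total probability $u_\theta=1-\min\{1,\Lambda(S)\}$. We must continue an amount $\min\{u_\theta,\zeta_{jk}\}$ of them to $(k,1)$.

(iii) $S\neq\emptyset$ and $j\notin S$. Every $i\in S$ gives a peak $(i,j,k)$ with $\alpha_j<\alpha_1$. This peak is not proper, so $S=\{j-1\}$. We must continue an amount $\zeta_{j-1,k}$ of the schedules through $(j-1,0)$ to $(k,1)$.

If no threshold has type (iii), take a maximum flow from $(j,0)$ to $(k,1)$. Give its paths to the partial schedules ending in $(j,0)$, in order of decreasing price. This meets all requirements of type (ii).

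Otherwise $\alpha_{j-1}<\alpha_j$. Every set $S$ of type (ii) then contains $j-1$, so the schedules that miss it use the arc from $(j-1,0)$ to $(j,0)$. Hence $u_\theta\le\varphi_j(0,0)$. Send $\min\{\varphi_j(0,0),\zeta_{jk}\}$ units from $(j-1,0)$ through this arc to $(k,1)$, and augment to a maximum flow from $(j-1,0)$ to $(k,1)$. As in Minieka [9], simple augmenting paths do not decrease the flow on arcs that leave the source.

Give each path of this flow to partial schedules that end with its first arc, again in order of decreasing price. The flow has value $\zeta_{j-1,k}$, as (iii) requires. For a threshold of type (ii), the amount continued is at least

$$\min\{u_\theta,\varphi_j(0,0),\zeta_{jk}\}=\min\{u_\theta,\zeta_{jk}\}.$$

This proves (10).

**Case 4: $\alpha$ has no peak.** Then each $S_\theta$ with $\theta<\alpha_1$ consists of consecutive periods. Since $\zeta_{t-1,t}=z_t$ on $Y$, the inequalities used in case 3 are $(l,R,S)$-inequalities. Hence $L$ is tight. $\square$

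A peak requires four periods. A proper peak requires five periods and three distinct unit costs. This gives the following.

**Corollary 4** *$L=Q$ if and only if $T\le3$, and $L^*=Q$ if and only if $T\le4$. For every $T$, each valid inequality for $Q$ with at most two distinct production coefficients is valid for $L^*$.*

**A separation algorithm for the transition inequalities.** For fixed $i$, the inner minimum in (6) is a shortest path problem with two nodes per period. All $\zeta_{ij}$ are therefore found in $O(T^2)$ time.

Now fix $l$, and take the nodes $0,\dots,l+1$. For $i<j$, give the arc $(i,j)$ the length

$$x_{i+1}+\dots+x_{j-1}+d_{j,l}\,\zeta_{ij},$$

where $\zeta_{0j}=y_j$ and the last term is omitted if $j=l+1$. The path from $0$ to $l+1$ with inner nodes $S$ has the left-hand side of (7) as its length. A most violated inequality is thus found in $O(T^3)$ time, the bound obtained in [6] for the smaller class.

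## 4 Facets with arbitrary production coefficients

If all periods are set up, $d_T$ can be produced anywhere. Hence every equation valid for $Q$ has equal production coefficients. We write all facets with "$\ge$". The production coefficients of a facet are then determined up to a positive factor and a common additive constant.

We begin with an explicit facet. Let $T=2n+3$ with $n\ge1$, and put $d_{T+1}=0$. Define $\omega_0>\dots>\omega_n=1$ by

$$\omega_{k-1}\,d_{2k+2}=\omega_k\,d_{2k+2,\,2k+4}\qquad(1\le k\le n).\tag{11}$$

**Theorem 5** *The inequality*

$$\omega_0(x_1+x_3+d_{2,4}\,y_2)+\sum_{k=1}^n\Big(\omega_kx_{2k+2}+(\omega_{k-1}-\omega_k)\,d_{2k+2}\,(y_{2k+3}-z_{2k+3})\Big)\ge\omega_0d_{1,4}\tag{12}$$

*defines a facet of $Q$. For unit demands, $\omega_0=2\cdot3^{n-1}$.*

EXAMPLE: For $T=7$ and unit demands, (12) is

$$6x_1+6x_3+2x_4+x_6+18y_2+4(y_5-z_5)+(y_7-z_7)\ge24.$$

**Proof** Read the left-hand side as a cost. Production is free in the periods $2,5,7,\dots,T$. Call the periods $2k+2$ and $2k+3$ *pair $k$*. A penalty is paid if both periods of a pair are set up.

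*Validity.* If $y_2=1$, then (12) follows from $x_1\ge d_1$. If $y_2=0$, the first three demands cost $\omega_0d_{1,3}$, and it suffices to prove the following for $k=1$. If no free period before $2k+2$ is set up, then the demands from $2k+2$ on, together with the penalties of pairs $k,\dots,n$, cost at least $\omega_{k-1}d_{2k+2}$.

This is trivial for $k=n+1$, and we proceed backwards.

* If $2k+2$ is not set up, its demand alone costs at least the required amount.
* If both periods of pair $k$ are set up, this demand and the penalty together do so.
* Otherwise, by induction, the cost is at least $\omega_k(d_{2k+2}+d_{2k+3})+\omega_kd_{2k+4}$, and (11) applies.

*Dimension.* By (11), the cheapest plans of the following schedules satisfy (12) with equality.

(i) All schedules that contain period 2 and no complete pair.

(ii) The schedules $A_k=\{1\}\cup\{4,6,\dots,2k\}\cup\{2k+3\}$ for $1\le k\le n$, so that $A_1=\{1,5\}$, and $A_{n+1}=\{1\}\cup\{4,6,\dots,2n+2\}$.

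(iii) The schedules $A_1\cup\{3\}$ and $A_k\cup\{2k+2\}$ for $1\le k\le n$.

Let $\alpha'x+\beta'y+\gamma'z$ be constant on these solutions. By (1) we may assume $\alpha'_2=0$. Moving production between free periods in (i) gives $\alpha'_{2k+3}=0$ for $1\le k\le n$.

On solutions, $\beta'y+\gamma'z$ is a linear combination of the monomials $1$, $y_t$ and $y_{t-1}y_t$. It is constant on the schedules in (i), since they have a cheapest plan in common. It therefore has the form

$$\text{const}+p\,y_2+q\,(1-y_2)y_3+\sum_k\rho_k\,y_{2k+2}\,y_{2k+3}.$$

The plans for $A_1$ and $A_1\cup\{3\}$ give $q=0$ and $\alpha'_3=\alpha'_1$. Comparing $A_k$ with $A_{k+1}$ shows that $(\alpha'_1,\alpha'_4,\alpha'_6,\dots,\alpha'_{2n+2})$ satisfies (11), so this vector equals $\lambda\omega$ for some $\lambda$. Comparing $A_k$ with $A_k\cup\{2k+2\}$ gives $\rho_k=\lambda(\omega_{k-1}-\omega_k)d_{2k+2}$. Comparing $A_1$ with $\{1,2\}$ gives $p=\lambda\omega_0d_{2,4}$.

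Thus, on $Q$, the function equals $\lambda$ times the left-hand side of (12), plus a constant. Since (12) is strict for the schedule $\{1\}$, it defines a facet. $\square$

In (12) the positive production coefficients never increase with time. The next theorem shows that neither their order nor their values are restricted in general.

**Theorem 6** *Let $n\ge K\ge1$ and $T=n+5K+2$.*

*(a) For every positive demand vector there are numbers $m_1>\dots>m_K>0$ with the following property. For every surjection $\kappa:\{2,\dots,n+1\}\to\{1,\dots,K\}$, the polytope $Q$ has a facet $\alpha x+\beta y+\gamma z\ge\delta$ with*

$$\alpha_t=m_{\kappa(t)}\quad(2\le t\le n+1),\qquad\alpha_T=0.$$

*(b) Any rationals $m_1>\dots>m_K>0$ have this property for suitable positive integer demands with $d_1=\dots=d_{n+1}=1$.*

The idea is to construct an objective function whose optimal solutions are so numerous that they determine its unit costs. The periods $2,\dots,n+1$ carry the prescribed coefficients. They are followed by $K$ blocks, each of which forces two linear relations between unit costs.

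**Proof** Call $2,\dots,n+1$ the *initial* periods. Divide the periods $n+2,\dots,T-1$ into $K$ blocks of five consecutive periods, and name the periods of block $k$, in order, $o_k,a_k,b_k,c_k,e_k$.

**Choice of a face.** Let $G$ be the face of $Q$ on which $y_T=1$ and, for all $k$,

$$y_{o_k}=\varphi_{b_k}(1,0)=\varphi_{c_k}(0,0)=\varphi_{e_k}(0,0)=\varphi_{e_k}(1,1)=0.$$

On $G$, the *pattern* $(y_{a_k},y_{b_k},y_{c_k},y_{e_k})$ of block $k$ is one of

$$0010,\qquad0110,\qquad0101,\qquad1101,\qquad1110.$$

Let $D=\{c_1,\dots,c_K,T\}$. The schedule $\{1\}\cup D$ uses the pattern $0010$ in every block.

**Choice of the unit costs.** Put $\alpha_1=m_0$, $\alpha_T=0$, and $\alpha_t=m_{\kappa(t)}$ for initial $t$. In block $k$ take the following values.

| $t$ | $o_k$ | $a_k$ | $b_k$ | $c_k$ | $e_k$ |
|---|---|---|---|---|---|
| $\alpha_t$ | $0$ | $0$ | $r_k$ | $m_k$ | $0$ |

To define $m_k$ and $r_k$, let

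$$v_t(m)=\sum_{\tau=t}^Td_\tau\min\big(\{m\}\cup\{\alpha_s:s\in D,\ t\le s\le\tau\}\big).$$

This is the cost of the demands from $t$ on, if the price $m$ is available from an earlier period and the remaining set-ups are those in $D$. It is nondecreasing in $m$.

Take any $m_K>0$. For $k=K,\dots,1$ put $\pi_k=v_{e_k}(m_k)$, and define $r_k$ and $m_{k-1}$ by

$$d_{c_k}(r_k-m_k)=\pi_k=d_{b_k}(m_{k-1}-r_k).\tag{13}$$

The number $\pi_k$ is positive. It is a linear combination of $m_k,\dots,m_K$, whose coefficients are sums of demands from $e_k$ on. Hence the recursion is well defined, it does not involve $\kappa$, and $m_{k-1}>r_k>m_k$.

**Choice of the set-up costs.** Put $\beta_t=v_t(m_0)-v_t(\alpha_t)\ge0$ for initial $t$, and

$$\beta_{b_k}=\pi_k,\qquad\beta_{a_k}=d_{a_k}m_{k-1}+(d_{b_k}+d_{c_k})\,r_k.$$

All other set-up costs are zero. Let $M$ be the set of minimizers of $\alpha x+\beta y$ over $G$.

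**Step 1: optimal solutions.** Let $t$ be an initial period, a period $o_k$, or $T$. Let $m$ be the smallest unit cost among the set-ups before $t$. We show by backward induction that, on $G$, the minimum cost of the demands and set-ups from $t$ on is $v_t(m)$. For $t=T$ both are zero.

Let $t=o_k$. Every pattern of an earlier block has a set-up in $c$ or $e$, so $0\le m\le m_{k-1}$. We drop the index $k$ from $a,b,c,e,r,\pi$, and put $\mu=\min\{m,m_k\}$. By induction, the patterns lead to the following minimum costs from period $a$ on.

| pattern | cost |
|---|---|
| $0010$ | $(d_a+d_b)m+d_c\mu+v_e(\mu)$ |
| $0110$ | $\pi+d_am+d_b\min\{m,r\}+d_c\mu+v_e(\mu)$ |
| $0101$ | $\pi+d_am+(d_b+d_c)\min\{m,r\}$ |
| $1101$, $1110$ | $\pi+d_am_{k-1}+(d_b+d_c)r$ |

The second row exceeds the first by $\pi-d_b\max\{0,m-r\}$. By (13), the third row exceeds the first by

$$\begin{cases}\pi-v_e(m)&\text{if }m\le m_k,\\ d_c(m-m_k)&\text{if }m_k\le m\le r,\\ \pi-d_b(m-r)&\text{if }r\le m\le m_{k-1}.\end{cases}$$

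All these differences are nonnegative, and the fourth row is at least the third. So $0010$ is optimal, and the minimum is $v_t(m)$. Moreover, all five patterns are optimal if $m=m_{k-1}$, and $0101$ is optimal if $m=m_k$.

Now let $t$ be initial. Without a set-up in $t$ the cost is $v_t(m)$. With a set-up it is $\beta_t+v_t(m)$ if $m\le\alpha_t$, and $v_t(m_0)$ otherwise. So the minimum is $v_t(m)$, and both choices are optimal if $m=m_0$.

It follows that $M$ contains all cheapest plans of the following schedules.

(A) The schedule $\{1\}\cup D$, with the pattern of any one block replaced by any of the five patterns.

(B) For each initial $t$, the schedule $\{1,t\}\cup D$, and the same schedule with the pattern $0101$ in block $\kappa(t)$.

**Step 2: $M$ determines the unit costs.** Let $\alpha'x+\beta'y+\gamma'z$ be constant on $M$. By (1) we may assume $\alpha'_T=0$. We show that, for some $\lambda$, $\alpha'_t=\lambda\alpha_t$ for all $t\notin\{o_1,\dots,o_K\}$.

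Put $m'_0=\alpha'_1$, $m'_k=\alpha'_{c_k}$ and $r'_k=\alpha'_{b_k}$. Let $\pi'_k$ be the linear combination that defines $\pi_k$, evaluated at $m'_k,\dots,m'_K$.

In (A), with the pattern $1101$ in block $k$, a cheapest plan may produce $d_T$ in any of $a_k$, $e_k$ and $T$. Hence $\alpha'_{a_k}=\alpha'_{e_k}=0$. For the schedule $\{1,t\}\cup D$ with $\kappa(t)=k$, a cheapest plan may produce $d_{c_k}$ in $t$ or in $c_k$. Hence $\alpha'_t=m'_{\kappa(t)}$.

Next consider the schedules in (A) that vary block $k$. The two with patterns $0101$ and $1110$ have the same sum of $(y,z)$-vectors as the two with patterns $0110$ and $1101$. The sums of their $\alpha'$-production costs are therefore equal too. Under $1110$ and $1101$, the demands from $a_k$ on cost zero. Thus these demands cost the same under $0101$ and $0110$, which means that

$$d_{c_k}(r'_k-m'_k)=\pi'_k.\tag{14}$$

Finally, choose $t$ with $\kappa(t)=k$. Replace $0010$ by $0101$ in block $k$, once in $\{1\}\cup D$ and once in $\{1,t\}\cup D$. The vector $(y,z)$ changes in the same way in both cases, so the $\alpha'$-production cost does as well. In the second case the change is $-\pi'_k$. In the first case it is

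$$d_{b_k}(r'_k-m'_{k-1})+d_{c_k}(r'_k-m'_k)-\pi'_k .$$

Together with (14), this gives $d_{b_k}(m'_{k-1}-r'_k)=\pi'_k$.

So the primed numbers satisfy the linear recursion (13), and the assertion holds with $\lambda=m'_K/m_K$.

**Step 3: the facet.** The face $G$ is defined by the vanishing of affine functions of $(y,z)$ that are nonnegative on $Q$. Add a large multiple of their sum to $\alpha x+\beta y$. The resulting function still has unit costs $\alpha$, and $M$ is its set of minimizers over $Q$.

By linear programming duality, this function is a nonnegative combination of the left-hand sides of facets containing $M$, plus a function that is constant on $Q$. The latter has equal production coefficients, while $\alpha_1>\alpha_T$. So in at least one of these facets the coefficient of $x_1$ exceeds that of $x_T$.

Step 2 applies to this facet, and gives $\lambda>0$. After shifting and scaling, its production coefficients agree with $\alpha$ outside the periods $o_k$. This proves (a).

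For (b), put $m_0=m_1+1$, and let all demands outside the periods $b_k$ and $c_k$ equal one. For $k=K,\dots,1$ set

$$d_{b_k}=d_{c_k}=\frac{2\pi_k}{m_{k-1}-m_k}.$$

This is possible because $\pi_k$ depends only on later demands. Then (13) holds with $r_k=\frac12(m_{k-1}+m_k)$. Multiplying all demands from $o_1$ on by a common denominator makes them integers and preserves (13). $\square$

**Corollary 7**

*(a) Let $u$ be a vector of $n$ positive rationals. For some $T\le6n+2$ and some positive integer demands, $Q$ has a facet with $(\alpha_2,\dots,\alpha_{n+1})=u$ and with production coefficient zero in a later period.*

*(b) The same holds for unit demands, without the bound on $T$.*

*(c) For every $T\ge8$ and all positive demands, $Q$ has at least $\lfloor(T-2)/6\rfloor!$ facets.*

**Proof** For (a), let $m_1,\dots,m_K$ be the distinct entries of $u$, and apply Theorem 6(b).

For (b), replace each period $t$ of this instance by a run of $d_t$ periods with unit demand. The first $n+1$ periods remain single periods. In each period $s$ that does not begin a run, impose $x_s=\varphi_s(0,1)=\varphi_s(1,0)=0$. This defines a face of the new polytope, and the variables of the first periods of the runs identify this face with the old polytope.

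Every facet of a face is the intersection of that face with a facet of the whole polytope. The inequality of the latter restricts to an inequality defining the former. Up to scaling and shifting, it therefore has the required coefficients.

For (c), take $K=\lfloor(T-2)/6\rfloor$ and $n=T-2-5K\ge K$. There are at least $K!$ surjections $\kappa$. Their facets are distinct, because $\alpha_T=0$ and $\max\{\alpha_2,\dots,\alpha_{n+1}\}=m_1$ fix the shift and the scale. $\square$

By comparison, the description in [6] shows that $P$ has $O(3^T)$ facets.

## 5 The plant location reformulation with exact start-ups

The plant location reformulation splits production according to the demand that it serves. More generally, write $d=d^1+\dots+d^p$ with nonnegative vectors $d^q$, called *classes*. Let $Q(d^q)$ be the convex hull of the solutions of (1)–(5) with demand vector $d^q$ and with $y_1=1$. The *split relaxation* is

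$$\big\{(x^1+\dots+x^p,\,y,\,z):\ (x^q,y,z)\in Q(d^q)\ \text{ for }q=1,\dots,p\big\}.$$

It contains $Q$, and it is the strongest relaxation obtainable from valid constraints that involve $(y,z)$ and the production of one class at a time. In the plant location model each period forms a class. Without (5), that model can be made tight by such constraints [6].

**Theorem 8** *Let $T\ge4$. The split relaxation equals $Q$ if and only if each vector $(d^q_4,\dots,d^q_T)$ is a multiple of $(d_4,\dots,d_T)$. In particular, for $T\ge5$, no valid constraints that involve one demand at a time make the plant location reformulation tight.*

**Proof** Fix $(y,z)\in Y$ and $\alpha$. For a nonnegative demand vector $f$, let $V(f)$ be the minimum expected production cost over all realizations of $(y,z)$. With $(y,z)$ fixed, the minimum of $\alpha x$ is $V(d)$ over $Q$, and $\sum_qV(d^q)$ over the split relaxation. The two polytopes coincide if and only if these numbers agree for all $\alpha$ and all $(y,z)$.

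Since $y_1=1$, the distribution of the set-ups in the first three periods is fixed by $\varphi_3$. So $V(f)$ is a linear function of $(f_1,f_2,f_3)$ plus a positively homogeneous function of $(f_4,\dots,f_T)$. Hence the condition is sufficient.

Conversely, let $4\le j<T$. Put $\alpha_2=\alpha_{j+1}=0$ and $\alpha_j=d_j$, and put $\alpha_t=d_{j,T}$ in all other periods. Then $(2,j,j+1)$ is a proper peak. Take $(y,z)$ as in case 2 of the proof of Theorem 3. By (9), the expected cost of $f$ is affine in $h\in[0,\frac12]$, with slope

$$s(f)=d_j\,f_{j+1,T}-d_{j+1,T}\,f_j .$$

Thus $V(f)$ is a linear function of $f$ plus $\frac12\min\{0,s(f)\}$. Since $\sum_qs(d^q)=s(d)=0$, the equality $V(d)=\sum_qV(d^q)$ forces $s(d^q)=0$ for every $q$. Therefore

$$\frac{d^q_j}{d_j}=\frac{d^q_{j+1,T}}{d_{j+1,T}}\qquad(4\le j<T).$$

Backward induction on $j$ gives the condition. $\square$

## 6 Concluding remarks

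We determined the unit costs for which the $(l,R,S)$-inequalities, and the transition inequalities, suffice under exact start-ups. We also showed that every positive rational vector occurs among the production coefficients of a facet, for a suitable horizon.

The second result extends to exact start-ups with any fixed minimum up and down times, with the vector occurring as a subsequence of the coefficients. In the proof of Corollary 7(b), first multiply all demands by the larger of the two times. Every schedule of the face used there then respects both times.

These results do not make optimization hard. The dynamic program whose state records $t$, $y_t$ and the period in which $d_t$ is produced has $O(T^2)$ arcs. In the manner of Eppen and Martin [5], it gives an extended formulation of $Q$ of that size, so separation over $Q$ is polynomial by linear programming. We have not given a list of all facets of $Q$, and we leave open whether they can be separated by a combinatorial algorithm.

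## References

[1] I. Barany, T.J. Van Roy and L.A. Wolsey, Uncapacitated lot-sizing: the convex hull of solutions, *Mathematical Programming Study* 22 (1984) 32–43.

[2] L.J. Billera and A. Sarangarajan, All 0-1 polytopes are traveling salesman polytopes, *Combinatorica* 16 (1996) 175–188.

[3] G. Cornuéjols, G.L. Nemhauser and L.A. Wolsey, A canonical representation of simple plant location problems and its applications, *SIAM Journal on Algebraic and Discrete Methods* 1 (1980) 261–272.

[4] J.A. De Loera and S. Onn, All linear and integer programs are slim 3-way transportation programs, *SIAM Journal on Optimization* 17 (2006) 806–821.

[5] G.D. Eppen and R.K. Martin, Solving multi-item capacitated lot-sizing problems using variable redefinition, *Operations Research* 35 (1987) 832–848.

[6] C.P.M. van Hoesel, A.P.M. Wagelmans and L.A. Wolsey, Polyhedral characterization of the economic lot-sizing problem with start-up costs, *SIAM Journal on Discrete Mathematics* 7 (1994) 141–151. Also Memorandum COSOR 92-46, Eindhoven University of Technology, 1992.

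[7] J. Krarup and O. Bilde, Plant location, set covering and economic lot size: an $O(mn)$-algorithm for structured problems, in: *Numerische Methoden bei Optimierungsaufgaben, Band 3*, Birkhäuser, 1977, 155–180.

[8] S. Küçükyavuz and Y. Pochet, Uncapacitated lot sizing with backlogging: the convex hull, *Mathematical Programming* 118 (2009) 151–175.

[9] E. Minieka, Maximal, lexicographic, and dynamic network flows, *Operations Research* 21 (1973) 517–527.

[10] Y. Pochet and L.A. Wolsey, Polyhedra for lot-sizing with Wagner–Whitin costs, *Mathematical Programming* 67 (1994) 297–323.

[11] Y. Pochet and L.A. Wolsey, *Production Planning by Mixed Integer Programming*, Springer, 2006.

[12] D. Rajan and S. Takriti, Minimum up/down polytopes of the unit commitment problem with start-up costs, IBM Research Report RC23628, 2005.

[13] R.L. Rardin and L.A. Wolsey, Valid inequalities and projecting the multicommodity extended formulation for uncapacitated fixed charge network flow problems, *European Journal of Operational Research* 71 (1993) 95–109. The summation of one cut per demand in Lemma 2 follows their di-cut construction.

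[14] L.A. Wolsey, Uncapacitated lot-sizing problems with start-up costs, *Operations Research* 37 (1989) 741–747.
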